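\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\run}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On Open-Universe Causal Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which causal effects are identifiable in open-universe causal models. These are probabilistic programs over countably many temporally ordered variables, each of which may have infinitely many parents and hidden confounders. Assuming termination and positivity, an effect is identifiable if and only if the causal diagram contains no \emph{finite} hedge. Identifiability is thus a compact property, and infinite hedges do not obstruct it. They do obstruct the do-calculus, which turns out to be incomplete in this setting even when its rules are applied to infinite sets. Three counterexamples show that the criterion depends on the procedural character of the models. For diagrams that treat unnamed objects alike, identifiability is decided in a universe of $3k$ unnamed objects, where $k$ is the largest arity of a variable.
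\end{abstract}

\section{Introduction}

Much of the value of causal knowledge lies in predicting the results of experiments that have not been performed. When does passive observation, together with qualitative knowledge of what may influence what, determine such a prediction? For finitely many variables the question has a complete answer. An effect is \emph{identifiable} exactly when the causal diagram omits a configuration called a \emph{hedge}, and exactly when the effect can be derived in the do-calculus \citep{Pearl95,TianPearl,SP06,HV06}.

Many domains come with no fixed, finite list of variables. In the radar example of \citet{BLOG}, what appears on the screen depends on an unknown number of aircraft. A program simulating the screen consults finitely many aircraft on each run, but no finite set serves for all runs. \citet{II19} showed that programs of this kind can be treated as causal models. Under a discrete temporal order they are equivalent to computable structural equation models, and they validate the counterfactual principles on which the finite identification algorithm rests. That paper closes by asking for a do-calculus, and notes that it is unclear how to extend identification to programs.

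Our aim is to settle the identification problem for open-universe models. Since every run is finite, it is tempting to truncate the model, apply the finite theory, and pass to the limit. This argument is unsound. Truncation perturbs the observational distribution, and the sensitivity of identification formulas to perturbation can grow very quickly with the diagram \citep{SS16}. We will in fact exhibit programs that halt under every finite intervention and whose effect is not identifiable, although it is identifiable in every finite subdiagram. One might instead run the finite algorithm on the infinite diagram. This gives wrong answers as well, since the algorithm can get stuck on an infinite hedge while the effect is identifiable.

Our main result (Thm.~\ref{main}) is that, for positive programs that also terminate under enough infinite interventions, an effect is identifiable if and only if there is no finite hedge. The diagram is otherwise arbitrary, and one hidden cause may affect infinitely many variables. The proof arranges the variables in layers, in an order that may be well-founded in neither direction. It then imitates interventions by reweighting the observational distribution. Imitating one intervention requires imitating others, which lie in higher layers but at earlier times, so the temporal order brings the process to an end.

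We go on to show that the criterion fails if mechanisms may read infinitely many values, if termination is required only under finite interventions, or if time has no beginning (Prop.~\ref{sharp}). We then characterize what the do-calculus derives. Identifiability is governed by the finite \emph{subdiagrams} of a diagram, whereas derivability is governed by its finite \emph{quotients} (Thm.~\ref{quot}), and the two come apart (Thm.~\ref{incomplete}). Finally we consider the complexity of the criterion.

\section{Open-Universe Probabilistic Models}

Let $\chi$ be a countable set of observed variables, where $V\in\chi$ takes values in a countable set $\Sigma_V$. An \emph{assignment} is a partial function $p$ on $\chi$ with $p(V)\in\Sigma_V$. The total assignments form a Polish space $\Omega$, whose basic open sets are $[p]=\{z\in\Omega: z\supseteq p\}$ for finite $p$. A function on $\Omega$ is \emph{local} if it depends on finitely many coordinates.

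\subsection{Diagrams and Programs}

\begin{definition}[Diagram]
A \emph{diagram} $G$ consists of directed edges $V\to W$ and bidirected edges $V\leftrightarrow W$ on $\chi$, and a time map $t:\chi\to\mathbb N$ such that $t(V)<t(W)$ whenever $V\to W$.
\end{definition}

Degrees may be infinite, and infinitely many variables may share a time. Subscripts such as $A_{<s}$ and $p_{\le s}$ restrict a set or an assignment to the indicated times.

\begin{definition}[Program]\label{program}
A \emph{program} over $G$ consists of the following.
\begin{enumerate}
\item Random elements $U_V$ of standard Borel spaces, called the \emph{noise}. Writing $U_A=(U_V)_{V\in A}$, we require $U_A$ and $U_B$ to be independent whenever $A,B$ are disjoint and no bidirected edge joins them.
\item Partial functions $f_V(p,u)$ into $\Sigma_V$, called \emph{mechanisms}, where $p$ is a finite assignment to parents of $V$ and $u$ is a value of $U_V$. They are Borel in $u$, and if $f_V(p,u)=a$ and $p\subseteq p'$ then $f_V(p',u)=a$.
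\end{enumerate}
For an arbitrary assignment $\sigma$, we put $f_V(\sigma,u)=a$ if $f_V(p,u)=a$ for some finite $p\subseteq\sigma$.
\end{definition}

The intended example is a procedure that reads its noise, queries parents one at a time, and may halt with an output. Then $f_V(p,u)$ is defined when $p$ answers all the queries made before halting.

\begin{definition}[Run]
For $L\subseteq\chi$ and an assignment $p$, the \emph{run} $\run Lp$ is the random assignment $\sigma$ defined by recursion on time as follows. If $V\in L$ then $\sigma(V)=f_V(\sigma,U_V)$, and otherwise $\sigma(V)=p(V)$. In either case the value may be undefined.
\end{definition}

Thus only the mechanisms of $L$ are executed, and $\run Lp$ is a Borel function of $U_L$.

\begin{lemma}\label{runs}
The following hold for every value of the noise.
\begin{enumerate}
\item[(a)] If $L\subseteq L'$ and $\run{L'}{p'}$ agrees with $p$ on $\dom(p)\setminus L$, then $\run Lp\subseteq\run{L'}{p'}$.
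\item[(b)] If $V\in L$ and $\run Lp(V)$ is defined, then $\run{L_0}{p_0}(V)$ is defined for some finite $L_0\subseteq L$ and finite $p_0\subseteq p$. We may take $\dom(p_0)$ to consist of parents of $L$ that lie outside $L$ and are earlier than $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from monotonicity of the mechanisms by induction on time. For (b), induct on $t(V)$. Finitely many parents suffice to define $f_V$. Put those outside $L$ into $p_0$, put $V$ into $L_0$, and add the finite sets obtained inductively for those inside $L$. Then apply (a).
\end{proof}

\subsection{Termination and Positivity}

For $z\in\Omega$, the run $\run Lz$ is the result of the intervention that holds $\chi\setminus L$ fixed to $z$. Call $z$ \emph{good for $L$} if $\run Lz$ is almost surely (a.s.) total.

\begin{definition}[Model]\label{model}
A \emph{model} is a program with two properties.
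\begin{description}
\item[Termination.] For every $L\subseteq\chi$, the assignments good for $L$ are dense in $\Omega$.
\item[Positivity.] Let $z$ be good for $L$ and let $\sigma=\run Lz$. If $q$ is a finite assignment to variables of $L$ that all have time $s$, then $P(\sigma\supseteq q\mid\sigma_{<s})>0$ a.s.
\end{description}
\end{definition}

Termination holds if the program a.s.\ produces every variable under each intervention. It is enough that it do so under those interventions that set all but finitely many of their targets to a default value, such as ``absent.'' A mechanism may therefore read a number $N$ and then inspect $N$ aircraft, or scan a list until it finds an absent one.

For finite $\chi$, positivity is equivalent to the usual assumption that the observational distribution is strictly positive \citep[see][]{Kivva22}. In general it holds whenever each variable has private noise that gives every value some chance, whatever its other inputs. No uniform bound is needed, so it may be that a.s.\ all but finitely many variables are absent. As in the finite theory, deterministic relations among observed variables are excluded.

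\begin{lemma}\label{generic}
In a model, the assignments good for $L$ form a dense $G_\delta$ set.
\end{lemma}
\begin{proof}
By Lem.~\ref{runs}, the probability that $\run Lz(V)$ is defined is the supremum of the corresponding probabilities for finite $p\subseteq z$. It is therefore lower semicontinuous in $z$, and equals $1$ on a $G_\delta$ set. Intersect these sets over $V$.
\end{proof}

By the Baire category theorem, countably many requirements of goodness, in one model or in two, can be met at once inside any $[p]$.

\subsection{Relation to Existing Work}

The time map and the finite access to parents come from \citet{II19}, whose Thm.~1 allows such a model to be read either as a simulation or as a system of equations. Probabilistic versions appear in \citet{II20}. We do not require computability. Their termination condition concerns all computable interventions, while ours concerns arbitrary sets of targets but only a dense set of values. A program that halts under every intervention satisfies both. \citet{HP22} study other models with infinitely many variables. All of this work concerns semantics and axiomatization.

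One concern raised by \citet{II19} is that identification algorithms assume each hidden cause to have two children. Defn.~\ref{program} makes no such assumption. A source of randomness may be shared by any set of variables that are pairwise joined by bidirected edges.

\section{Identification in Open-Universe Causal Models}

\subsection{Effects and Hedges}

Fix disjoint finite sets $X,Y\subseteq\chi$, with assignments $x,y$. In a model, the runs $v=\run\chi\varnothing$ and $\run{\chi\setminus X}x$ are a.s.\ total. The law of $v$ is the \emph{observational distribution}, and
\[
P(y\mid\Do(x))=P\big(\run{\chi\setminus X}x\supseteq y\big).
\]

\begin{definition}[Identifiability]
The effect of $X$ on $Y$ is \emph{identifiable} in $G$ if any two models over $G$ with the same value sets and the same observational distribution agree on $P(y\mid\Do(x))$ for all $x,y$.
\end{definition}

Let $D$ be the set of variables with a directed path to $Y$ containing no member of $X$. Paths may have length zero, so $Y\subseteq D$. A nonempty set is \emph{confounded} if the bidirected edges inside it connect it. The maximal confounded subsets of $D$ are its \emph{districts}.

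\begin{definition}[Hedge]
A \emph{hedge} is a pair of confounded sets $F'\subseteq F$ such that $F'\subseteq D$, $F$ meets $X$, and every member of $F$ has a directed path inside $F$ to $F'$. It is \emph{finite} if $F$ is finite.
\end{definition}

This is the notion of \citet{SP06}, stated for vertex sets.

\begin{theorem}\label{main}
The effect of $X$ on $Y$ is identifiable in $G$ if and only if $G$ has no finite hedge. Consequently it is identifiable in $G$ if and only if it is identifiable in every finite induced subdiagram containing $X\cup Y$.
\end{theorem}

The second sentence follows from the first. A hedge in a subdiagram is a hedge in $G$, and a finite hedge, together with paths from $F'$ to $Y$, lies in a finite subdiagram. We begin with necessity, which is a positive variant of the parity construction of \citet{SP06}.

\begin{proof}[Proof of necessity]
Let $F'\subseteq F$ be a finite hedge. Every variable will be a pair of bits, and all sums are modulo $2$. Bits not mentioned are independent fair coins.

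Choose a bidirected spanning tree of $F$ extending one of $F'$, and put a hidden fair bit on each of its edges. Let each member of $F\setminus F'$ \emph{designate} its child on some shortest directed path inside $F$ to $F'$. In $M_1$, the first bit of $V\in F$ is the sum of the bits on its tree edges and the first bits of the variables designating it. At one member of $F'$ we also add a private bit $N$ with $P(N=1)=1/4$. The model $M_2$ is the same, except that members of $F'$ ignore the variables designating them and the tree edges leaving $F'$.

In both models the first bits of $F'$ sum to $N$. The first bits of $F$ thus determine $N$, and then determine the $|F|-1$ tree bits, working inward from the leaves. So in both models they are uniform given $N$, subject to this one constraint, and they have the same positive law.

Under $\Do(x)$, the first bits of $F'$ still sum to $N$ in $M_2$. For $M_1$, let $H$ consist of $F'$ and the variables whose designated path to $F'$ avoids $X$. Adding the equations of $H$, the sum equals $N$ plus a constant plus the bits on tree edges leaving $H$. There is such an edge because $F$ meets $X$, so the sum is fair.

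The second bits carry this difference to $Y$. Choose a finite directed forest in $D$ that contains $F'$ and whose edges lead toward roots in $Y$. The second bit of a forest variable is the sum of the second bits of its forest parents, a private bit that is $1$ with probability $1/4$, and its own first bit if it lies in $F'$. The observational distributions remain equal, and both programs satisfy Defn.~\ref{model}. Under $\Do(x)$, the second bits of the roots have a fair sum in $M_1$ and a biased sum in $M_2$.
\end{proof}

These two models are computable, always halt, and have hidden causes with at most two children. Thm.~\ref{main} therefore remains true if any of these restrictions is imposed on models.

\subsection{Identification without Finite Hedges}

Assume now that $G$ has no finite hedge, and let $M_1,M_2$ be models with the same observational distribution. We first treat a single district $S$ of $D$. In a total preorder $\preceq$, we call the equivalence classes \emph{layers}.

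\begin{lemma}\label{layers}
There are a total preorder $\preceq$ on $\chi$ and a union of layers $C$ such that:
\begin{enumerate}
\item[(i)] $S$ is the lowest layer;
\item[(ii)] if $V\to W$ and $W\prec V$, then $V\in C$;
\item[(iii)] if $V\leftrightarrow W$ and $W\prec V$, then $V\notin C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that every finite $F\not\subseteq S$ has a member that lacks either a directed or a bidirected path inside $F$ to $S$. Suppose not, and choose a finite confounded $F'$ with $F\cap S\subseteq F'\subseteq S$. Then $F\cup F'$ is confounded, and each of its members has a directed path inside it to $F'$. If it meets $X$, we have a finite hedge. Otherwise it lies in $D$, and hence in $S$. Both are impossible.

Now take any finite set $F$. If some members lack a bidirected path inside $F$ to $S$, make these the top layer and put them in $C$. If not, make the members that lack a directed path the top layer, and leave them out of $C$. No edge of the relevant kind leads from this layer to the rest of $F$. Remove the layer and repeat. By the claim this continues until only members of $S$ remain.

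The required conditions can thus be met on every finite set. They form a family of propositional constraints on the atoms ``$V\preceq W$'' and ``$V\in C$,'' each involving at most three variables. The lemma follows by propositional compactness.
\end{proof}

A \emph{cut} is a set closed downward under $\preceq$. By (ii), all parents of a cut that lie outside it belong to $C$. The finite algorithm would now remove the layers one by one from the top. We cannot do so, since a cut need not have a top layer. We can, however, imitate a finite intervention on a layer of $C$ once everything above that layer is held fixed.

\begin{lemma}\label{weight}
Let $B\subseteq C$ be a layer, let $L^-$ be the union of the lower layers, and let $L^+=L^-\cup B$. In a model, let $z$ be good for $L^+$ and put $\sigma=\run{L^+}z$. Let $q$ be a finite assignment to variables of $B_{\le\tau}$, let $q_s$ be its part at time $s$, and define
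\[
h(\sigma)=\prod_{s\le\tau}\frac{\one[\sigma\supseteq q_s]}{P(\sigma\supseteq q_s\mid\sigma_{<s})}.
\]
Then $\E[h(\sigma)\mid U_{L^-}]=1$ a.s.
\end{lemma}
\begin{proof}
We show by induction on $s$ that $U_B$ and $U_{L^-}$ are independent given $\sigma_{<s}$. For $s=0$ this follows from (iii). Given $\sigma_{<s}$, the values at time $s$ consist of a function of $U_B$, a function of $U_{L^-}$, and constants. Conditioning two independent elements on a function of each leaves them independent, which completes the induction.

Since $q_s$ concerns only $B$, it follows that $P(\sigma\supseteq q_s\mid\sigma_{<s},U_{L^-})=P(\sigma\supseteq q_s\mid\sigma_{<s})$. This is a.s.\ nonzero by positivity. So the factor at time $s$ has mean $1$ given $\sigma_{<s}$ and $U_{L^-}$, while the earlier factors are functions of $\sigma_{<s}$. Integrate out the factors from last to first.
\end{proof}

Call a finite assignment $p$ \emph{emulable on $L$} if for every $\varepsilon>0$ there is a bounded local function $w\ge0$, vanishing outside $[p]$, such that
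\begin{equation}\label{emul}
\big\|\E[w(v)\mid U_L]-1\big\|_1\le\varepsilon\qquad\text{in both $M_1$ and $M_2$.}
\end{equation}
Reweighting by $w$ forces $p$ to hold and barely disturbs the noise of $L$. The same $w$ must serve for both models. The next proposition is the heart of the argument.

\begin{proposition}\label{cuts}
If $L$ is a cut and $z$ is good for $L$ in both models, then $\run Lz$ has the same law in both models.
\end{proposition}
\begin{proof}
Consider two statements for each $T\in\mathbb N$.
\begin{description}
\item[$\mathsf A_T$.] For every cut $L$ and every $z$ good for $L$ in both models, $\run Lz_{<T}$ has the same law in both.
\item[$\mathsf B_T$.] For every cut $L$, every finite assignment to variables of $C_{<T}\setminus L$ is emulable on $L$.
\end{description}
The statement $\mathsf A_0$ is trivial, and it suffices to prove $\mathsf A_T$ for all $T$.

\medskip
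\emph{$\mathsf A_T$ implies $\mathsf B_T$.}
The \emph{rank} of $p$ is $(n_{T-1},\dots,n_0)$, where $n_s$ counts the variables of time $s$ in $\dom(p)$. Ranks are well-ordered lexicographically. We induct on rank, for all cuts at once. If $p$ is empty, take $w=1$.

Otherwise let $B$ be the lowest layer meeting $\dom(p)$, with $L^-,L^+$ as in Lem.~\ref{weight}. We have $L\subseteq L^-$, and conditional expectation contracts the $L^1$ norm, so it suffices to emulate $p$ on $L^-$. Write $p=q\cup r$, where $q$ concerns $B$ and $r$ concerns higher layers. Let $\tau<T$ be the latest time in $\dom(q)$, and fix $\varepsilon>0$.

By Lem.~\ref{generic} choose $z\supseteq r$ good for $L^+$ in both models, and put $\sigma=\run{L^+}z$. By $\mathsf A_T$ the law of $\sigma_{\le\tau}$ is common to the two models. Hence so is the function $h$ of Lem.~\ref{weight}. Since $h$ is integrable, martingale convergence and truncation give a function $g$ of a finite set $K\subseteq L^+_{\le\tau}$ of variables, and a constant $H$, with
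\[
0\le g\le H,\qquad\|g(\sigma)-h(\sigma)\|_1\le\varepsilon/2
\]
in both models. Since $h$ vanishes outside $[q]$, we may assume that $g$ does too.

Choose $\delta>0$ with $3H\delta\le\varepsilon/2$. For finite $r'\subseteq z$, let $N$ be the event that $\run{L^+}{r'}$ is undefined somewhere on $K$. By Lem.~\ref{runs} and Lem.~\ref{layers}(ii), we can extend $r$ to such an $r'$, adding only variables of $C_{<\tau}\setminus L^+$, so that $P(N)\le\delta$ in both models.

In passing from $p$ to $r'$ we have removed a variable of time $\tau$, changed nothing at later times, and added only variables of earlier times. So $r'$ has smaller rank. By induction there is a weight $w'$ emulating $r'$ on $L^+$ with error $\delta$. Put $w=gw'$. This function is bounded, local and nonnegative, and it vanishes outside $[p]$.

We check (\ref{emul}) in either model. If $w'(v)\ne0$ then $v\supseteq r'$, so both $v$ and $\sigma$ extend $\run{L^+}{r'}$ by Lem.~\ref{runs}(a). In that case $g(v)=g(\sigma)$ unless $N$ occurs. Since $N$ is determined by $U_{L^+}$,
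\[
\|w(v)-g(\sigma)w'(v)\|_1\le H\,\E[w'(v)\one_N]\le H\,(P(N)+\delta)\le2H\delta .
\]
Since $g(\sigma)$ is also determined by $U_{L^+}$,
\[
\big\|\E[g(\sigma)w'(v)\mid U_{L^+}]-g(\sigma)\big\|_1\le H\delta .
\]
Hence $\|\E[w(v)\mid U_{L^+}]-h(\sigma)\|_1\le3H\delta+\varepsilon/2\le\varepsilon$. Conditioning on $U_{L^-}$ and applying Lem.~\ref{weight} gives (\ref{emul}) for $L^-$.

\medskip
\emph{$\mathsf B_T$ implies $\mathsf A_{T+1}$.}
Let $z$ be good for the cut $L$ in both models. Let $K\subseteq L_{\le T}$ be finite, and partition the assignments to $K$ into two sets $E_1,E_2$. For finite $p\subseteq z$ with domain in $C_{<T}\setminus L$, let $\ell_j(p)$ be the probability in $M_j$ that $\run Lp$ is defined on $K$ with values in $E_j$. This event is determined by $U_L$. Together with $v\supseteq p$, it implies $v|_K\in E_j$ by Lem.~\ref{runs}(a). So if $w$ emulates $p$ on $L$ with error $\varepsilon$, then
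\[
\E\big[w(v)\,\one[v|_K\in E_j]\big]\ge\ell_j(p)-\varepsilon\qquad(j=1,2).
\]
The left sides depend only on the common observational distribution, and they sum to $\E[w(v)]\le1+\varepsilon$. As $\varepsilon$ was arbitrary, $\ell_1(p)+\ell_2(p)\le1$.

Let $\dom(p)$ increase to $C_{<T}\setminus L$. By Lem.~\ref{runs} and Lem.~\ref{layers}(ii), $\ell_j(p)$ tends to the probability in $M_j$ that $\run Lz|_K\in E_j$. Thus $E_1$ is no more probable in $M_1$ than in $M_2$. Exchanging $E_1$ and $E_2$ gives equality.
\end{proof}

It remains to combine the districts. There may be infinitely many of them, each infinite, so the finite product formula of \citet{TianPearl} must be replaced by a limit.

\begin{proof}[Proof of sufficiency in Thm.~\ref{main}]
For a finite assignment $k$, let $z[k]$ be $z$ overwritten by $k$. The map $z\mapsto z[k]$ is continuous and open, so the preimage of a dense $G_\delta$ set is again one. By Lem.~\ref{generic} there is thus a $z\supseteq x$ such that $z[k]$ is good for $S$ in both models, for every district $S$ and every finite $k$. Each district is a cut in its own layering. By Prop.~\ref{cuts}, every run $\run S{z[k]}$ has the same law in both models.

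Work in either model, on the a.s.\ event that all these runs are total. Let $K$ be finite with $Y\subseteq K\subseteq D$, and let $S_V$ be the district of $V$. Consider the equations
\[
k(V)=\run{S_V}{z[k]}(V)\qquad(V\in K)
\]
for an assignment $k$ to $K$. The right side depends only on $k_{<t(V)}$, so there is a unique random solution $k^*$. The noises of distinct districts are mutually independent, whence
\[
P(k^*=k)=\prod_{S\text{ meeting }K}P\big(\run S{z[k]}\supseteq k\big).
\]
The law of $k^*$ is therefore the same in both models.

We claim that $\run Kx\subseteq k^*\cup x$. Suppose this holds before time $t(V)$, where $V\in K$. The run $\run{S_V}{z[k^*]}$ extends $k^*\cup x$, and so extends $\run Kx$ before that time. If $\run Kx(V)$ is defined, it therefore equals $\run{S_V}{z[k^*]}(V)=k^*(V)$. The claim follows by induction.

All parents of $D$ lie in $D\cup X$, so $\run Dx$ agrees on $D$ with $\run{\chi\setminus X}x$. As $K$ increases to $D$, Lem.~\ref{runs} shows that $\run Kx$ a.s.\ eventually gives $Y$ the values it has under $\Do(x)$. By the claim so does $k^*$. Hence $P(y\mid\Do(x))=\lim_KP(k^*\supseteq y)$, which is the same in both models.
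\end{proof}

\subsection{The Role of the Procedural Assumptions}

\begin{proposition}\label{sharp}
Under each of the following relaxations, with positivity retained, there is a diagram with no finite hedge in which the effect is not identifiable.
\begin{enumerate}
\item[(a)] Mechanisms may be arbitrary Borel functions of their parents and noise.
\item[(b)] Termination is required only under finite interventions.
\item[(c)] Times may lie in $\mathbb Z$, with mechanisms called recursively on demand and halting a.s.\ under every intervention.
\end{enumerate}
\end{proposition}
\begin{proof}
Here $X,Y$ are single binary variables, and indices range over the positive integers unless stated otherwise.

Parts (a) and (b) use the following pair of models of $X\to Y$, $X\leftrightarrow Y$. There is a hidden fair bit $U$, and $P(X=1\mid U=u)=\theta_u$, where $\theta_0=2/3$ and $\theta_1=1/3$. In $M_1$, $Y$ is a fair coin. In $M_2$ it is fair if $X=0$; if $X=1$, it equals $1$ with probability $3/8$ when $U=0$ and $3/4$ when $U=1$. In both, $Y$ is observationally fair given $X$. But $P(Y=1\mid\Do(X=1))$ is $1/2$ in $M_1$ and $9/16$ in $M_2$.

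\medskip
(a) Take $X\to Z_i\to Y$ and $X\leftrightarrow Y$. A confounded set containing $X$ contains no child of $X$, so there is no hedge. Let the $Z_i$ be copies of $X$, flipped independently with probability $1/3$. Their limiting frequency reveals $X$. So $Y$ can recover $X$ by a Borel function of its parents and behave as in the pair above. Private noise gives positivity.

\medskip
(b) Take $W_i\to Z_i\to X\to Y$, and join each $W_i$ by bidirected edges to $X$, to $Y$, and to every other $W_j$. A hedge would contain some $W_i$, and then its only child $Z_i$. But $Z_i$ has no bidirected edge, so there is no hedge.

Let $W_i,Z_i$ take $2^{i+4}$ values. Let $R_i^0,R_i^1$ be independent uniform values shared by $W_i$ and $X$, and let $U$ be shared by $Y$ and all the $W_i$. Put $W_i=R_i^U$. Let $Z_i$ copy $W_i$ with probability $1/2$ and be uniform otherwise. The mechanism of $X$ searches for the first $j$ with $Z_j\in\{R_j^0,R_j^1\}$. It outputs $1$ with probability $\alpha_j^u$ if only $R_j^u$ matches, and with probability $1/2$ if both match. The search halts a.s.\ under every finite intervention.

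Condition on $U=u$ and on all the $W_i,Z_i$, and let $n$ be least with $Z_n=W_n$. The $R_i^{1-u}$ are still independent and uniform. The probability $p_j$ that they first match at $j$ does not depend on the conditioning values, and $\sum_jp_j\le1/16$. The conditional probability of $X=1$ is
\[
\sum_{j<n}p_j\alpha_j^{1-u}+\frac{p_n}2+\Big(1-\sum_{j\le n}p_j\Big)\alpha_n^u .
\]
Define $\alpha_n^u$ recursively by setting this equal to $\theta_u$. Inductively the first two terms total between $0$ and $1/16$, so $\frac13-\frac1{16}\le\alpha_n^u\le\frac23\cdot\frac{16}{15}$. These are probabilities strictly between $0$ and $1$.

The $W_i,Z_i$ are jointly independent of $U$, so they are now jointly independent of $(U,X)$, and $P(X=1\mid U=u)=\theta_u$. Let $Y$ behave as in the pair above. Positivity holds because the $W_i$ are independent and uniform and the other variables have private noise.

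\medskip
(c) Write $Z_0=X$. Take $W_i\to Z_i\to Z_{i-1}$ and $X\to Y$, and join each $W_i$ by bidirected edges to $Z_{i-1}$, to $Y$, and to every other $W_j$. Put $t(Y)=1$, $t(Z_i)=-2i$ and $t(W_i)=-2i-1$. A hedge containing $Z_{i-1}$ must contain its only bidirected neighbor $W_i$, and then $Z_i$, the only child of $W_i$. So every hedge is infinite.

Let $J$ be a random finite set of positive integers, with every such set having positive probability. For $i\ge0$ let $R_i,E_i$ be fair bits. All of these are independent. With $W_0=0$, put
\[
W_i=R_{i-1}+\one[i\in J],\qquad Z_i=W_i+E_i\,(Z_{i+1}+R_i)\pmod2,
\]
the second equation holding for $i\ge0$. The value $Z_{i+1}$ is read only if $E_i=1$, so evaluation halts a.s.\ under every intervention. If $J=\varnothing$, then $Z_i+W_i=E_i(Z_{i+1}+W_{i+1})$ for all $i$, so $X=0$ a.s. Let $Y$ be fair, except that in $M_2$ it equals $1$ with probability $3/4$ when $X=1$ and $J=\varnothing$. The models agree observationally and differ under $\Do(X=1)$.

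For positivity, consider variables left free by an intervention. Each $W_i$ is fair given its past, because of $R_{i-1}$. Flipping both $R_i$ and the membership of $i+1$ in $J$ preserves null sets and leaves the past of $Z_i$ unchanged. So both values of $R_i$, and hence of $Z_i$, have positive probability given that past. Finally, $Y$ has private noise.
\end{proof}

\subsection{The Do-Calculus}

We allow the do-calculus to treat infinite sets formally, with no concern for convergence or null events. A \emph{derivation} is a finite chain of expressions, built by arithmetic and summation from terms $P(a\mid\Do(b),e)$ over arbitrary disjoint sets of variables. It leads from $P(y\mid\Do(x))$ to an expression without $\Do$. Each step is either one of the three rules of \citet{Pearl95}, or a law of probability or arithmetic that is valid when the sets involved are treated as finite-valued tuples with positive distributions.

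We recall the form of the rules' side conditions. A walk is \emph{open given $E$} if its colliders lie in $E$ and its other interior vertices do not. Sets $A,B$ are \emph{separated by $E$} if no such walk joins them; this is the walk form of d-separation \citep{Koster}. Each rule requires a separation in the diagram obtained by deleting the edges with an arrowhead in a set $I$ and the directed edges out of a set $O$. These sets are Boolean combinations of the sets mentioned in the step, except that Rule~3 exempts from $I$ certain ancestors of the observed variables.

A \emph{finite quotient} of $G$ is given by a partition of $\chi$ into finitely many classes, each of constant time, such that $X$ and $Y$ are unions of classes. Distinct classes are joined by each kind of edge that joins some of their members.

\begin{theorem}\label{quot}
Suppose $t$ is bounded. The effect of $X$ on $Y$ is derivable in $G$ if and only if some finite quotient of $G$ has no hedge.
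\end{theorem}
\begin{proof}
Take a derivation. For each separation it uses, consider the open walks of positive length from $A$ in the relevant diagram. Let $A^{\mathrm h}$ and $A^{\mathrm t}$ be the sets of variables at which such a walk ends with an arrowhead and with a tail, respectively. Partition $\chi$ by time and by membership in these sets, in the sets mentioned in the derivation, and in the ancestor sets used for Rule~3. This gives a finite quotient.

Deleting edges commutes with passing to this quotient. Each ancestor set is a union of classes and is closed under parents, so its image is the corresponding ancestor set in the quotient.

We claim that if an open walk from $A$ in the quotient ends at a class with an arrowhead (a tail), then that class lies in $A^{\mathrm h}$ (in $A^{\mathrm t}$). Induct on length. The last edge is witnessed by an edge of $G$ from a member $V$ of the previous class to a member $V'$ of the last. Either this is the first edge and $V\in A$, or by induction an open walk in $G$ reaches $V$ with the same end mark as the quotient walk. In both cases the witnessing edge yields an open walk to $V'$. So $V'$, and with it the whole class, lies in the required set. Since $A^{\mathrm h}\cup A^{\mathrm t}$ misses $B$, the separation holds in the quotient.

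The derivation is thus valid in the quotient. The do-calculus is sound for finite positive models with one hidden cause per bidirected edge \citep{Pearl95}. By the proof of necessity in Thm.~\ref{main}, the quotient has no hedge.

Conversely, in a finite diagram with no hedge the effect is derivable \citep{SP06,HV06}. We lift such a derivation from a quotient to $G$. In an open walk of $G$, steps within a class are bidirected. Contract each maximal stretch of them. An interior stretch inside $E$ becomes a collider, and one outside $E$ becomes a non-collider, so the result is open in the quotient. Hence separations lift. Ancestors map to ancestors, so Rule~3 deletes at least as many edges in $G$, which preserves separation.
\end{proof}

\begin{theorem}\label{incomplete}
The do-calculus is incomplete for open-universe models. There is a computable diagram with four time steps in which the effect of one variable on another is identifiable but not derivable.
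\end{theorem}
\begin{proof}
Write $Z_0=X$, and for $i\ge1$ take
\[
W_i\to Z_i\to X\to Y,\qquad Z_{i-1}\leftrightarrow W_i\leftrightarrow Y .
\]
Here $D=\{Y\}$. A hedge contains $Z_0$. If it contains $Z_{i-1}$, it contains its only bidirected neighbor $W_i$, and then $Z_i$, the only child of $W_i$. So there is no finite hedge, and the effect is identifiable by Thm.~\ref{main}. On the other hand, $\{Y\}\subseteq\chi$ is an infinite hedge, and its image in any finite quotient is a hedge. By Thm.~\ref{quot} the effect is not derivable.
\end{proof}

Iterating the finite algorithm transfinitely would not help. It proceeds by discarding variables that are not ancestors of $Y$ or not confounded with $Y$, and here there are none. Nevertheless there is an explicit formula. Take any $z$ good for $\{X,Y\}$. Then
\[
P(y\mid\Do(x))=\lim_{n\to\infty}\frac{\E\big[w_n\,\one[X=x,\,Y=y]\big]}{\E\big[w_n\,\one[X=x]\big]},
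\qquad w_n=\prod_{i=1}^n\frac{\one[Z_i=z(Z_i)]}{P(Z_i=z(Z_i)\mid W_i)} .
\]
Indeed, the only bidirected neighbor of $Z_i$ is $W_{i+1}$, so integrating out the factors from $i=n$ down gives $\E[w_n\mid U_X,U_Y]=1$. As in the proof of Prop.~\ref{cuts}, the reweighted law of $(X,Y)$ tends to its law in $\run{\{X,Y\}}z$. Since $U_X$ and $U_Y$ are independent, that law is $P(f_X(z,U_X)=x)\,P(y\mid\Do(x))$, and the first factor is positive.

\subsection{Complexity}

Thm.~\ref{main} supplies a finite certificate for every failure of identifiability. For arbitrary computable diagrams one cannot do better.

\begin{proposition}
For diagrams given by decision procedures for their edges, identifiability is $\Pi^0_1$-complete.
\end{proposition}
\begin{proof}
Finite hedges, with their paths to $Y$, can be enumerated. For hardness take $W_n\to X\to Y$ and $W_n\leftrightarrow X$, and add $W_n\leftrightarrow Y$ if a given machine halts within $n$ steps. There is a finite hedge exactly when the machine halts.
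\end{proof}

Diagrams arising in relational modeling usually have more structure. Suppose the variables are the terms $R(o_1,\dots,o_j)$, where $R$ ranges over finitely many symbols of arities $j\le k$ and the arguments over a countably infinite set of objects. Finitely many objects, including those occurring in $X\cup Y$, are \emph{named}. The rest are numbered $1,2,\dots$. Call $G$ \emph{symmetric} if its edges are invariant under permutations of the unnamed objects. Let $G_n$ be the finite subdiagram using only the named objects and $1,\dots,n$.

\begin{proposition}\label{small}
If $G$ is symmetric, the effect is identifiable in $G$ if and only if it is identifiable in $G_{3k}$.
\end{proposition}
\begin{proof}
By Thm.~\ref{main} it suffices to turn a hedge $F'\subseteq F$ of $G_n$, where $n\ge3k$, into a hedge of $G_{3k}$. By symmetry we may assume that some $V\in F'$ lies in $G_k$. Let $\Gamma$ be the group of permutations of $k+1,\dots,n$. It fixes $V$ and every member of $X\cup Y$. Replace $F$ and $F'$ by the unions of their $\Gamma$-translates. Every translate contains $V$, so the result is still a hedge.

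Suppose $W$ lies in $G_{3k}$ and some translate of $W$ has an edge to $W'$. Then $W$ has an edge of the same kind to a translate of $W'$. We can take this translate to lie in $G_{3k}$, by moving its arguments while fixing those of $W$, since together they use at most $2k$ movable objects. So any path from $W$ in $G_n$ can be copied step by step, up to translation, by a walk in $G_{3k}$.

Apply this to the bidirected paths to $V$ inside $F$ and inside $F'$, the directed paths to $F'$ inside $F$, and the paths from $F'$ to $Y$ avoiding $X$. It follows that the parts of $F'$ and $F$ lying in $G_{3k}$ form a hedge there.
\end{proof}

For example, if every variable concerns at most two aircraft, then identifiability with unboundedly many aircraft is decided by running the ordinary algorithm with six unnamed ones.

\subsection{Relation to Existing Work}

For finite $\chi$, Thm.~\ref{main} is the completeness theorem of \citet{SP06} and \citet{HV06}. The finite peeling in Lem.~\ref{layers} is their algorithm, which builds on \citet{TianPearl}. The weight in Lem.~\ref{weight} is the familiar inverse probability weight \citep{RHB}, closely related to the fixing operation of \citet{RERS}. The new step is the double induction of Prop.~\ref{cuts}, which uses such weights when there is no order in which the layers could be fixed one after another.

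Identification in infinite diagrams has been studied for time series by \citet{Blondel} and \citet{JKS}. The latter show that a bounded segment of a periodic diagram decides identifiability, and Prop.~\ref{small} is an analogue for objects. Their diagrams have an initial time and finitely many variables at each time. Every variable thus has finitely many ancestors, and the finite theory applies directly. \citet{EB26} study identification across different configurations of objects, and \citet{RR26} identify effects from symmetries of the mechanisms. Both exploit mechanisms that are shared among variables, which we do not assume, even in Prop.~\ref{small}. To our knowledge Thm.~\ref{main} is the first complete criterion for arbitrary temporally ordered diagrams in which a variable may have infinitely many parents.

Our finite quotients are the cluster diagrams of \citet{Anand}, and the lifting half of Thm.~\ref{quot} is essentially their soundness theorem. \citet{Kivva26} show that the do-calculus is incomplete on a finite diagram when the data consist of several marginal distributions. In Thm.~\ref{incomplete} the whole observational distribution is available, which is the case in which the finite calculus is complete.

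\section{Conclusion}

We have characterized the identifiable effects in positive, terminating open-universe models: the only obstruction is a finite hedge. The two restrictions that \citet{II19} imposed to reconcile programs with equations, a discrete temporal order and finite access to other variables, are both needed for this result. So is termination under some infinite interventions, even though the effects in question involve only finite ones.

Several questions remain. It would be desirable to find a natural limit rule whose addition makes the do-calculus complete. Our weights depend on assignments that are good for the models at hand, and we have not shown that identifiable effects can be consistently estimated. It is also natural to ask whether identifiability is compact for the probabilities of arbitrary Boolean combinations of subjunctive conditionals, and what becomes of the criterion when the existence of an object is a deterministic function of other variables.

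\end{document}
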